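# Recovering short-term interactions from a random sample of neurons in a sparsely firing logistic network

Claude

*Autonomous unpublished manuscript*

**Abstract** Common input from unrecorded neurons creates false interactions that persist however long one records. We show that this bias can be removed when the recorded neurons are a random sample of the network. We consider a logistic network of $N$ neurons with bounded weights and memory, firing probability capped at $p$ per bin, and $O(1/p)$ inputs per neuron. The wiring is otherwise arbitrary, and neither stationarity nor mixing is assumed. The neurons lie in pieces of size at most $g$, and each piece is recorded with known probability $\rho$ or else is never seen. For any fixed accuracy there are constants $C,d$ such that, if $\rho\ge Cgp\log N$, a polynomial-time estimator recovers with high probability every weight between recorded neurons from $C\rho^{-2d}p^{-2}\log N$ bins. The receiving neuron must have no input from outside the $N$ neurons. For models with at least two lags, small $p$, fine accuracy, large $N$ and $\rho\le1/2$, the condition on $\rho$ is necessary up to a constant, even with an infinite recording. The factor $p^{-2}\log N$ is then necessary too. If other neurons may receive unobserved stimuli, $d$ must grow as the accuracy is refined. Our constants are large, so the results concern scaling.

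## 1 Introduction

A multi-electrode array records a small part of a circuit. When one recorded neuron tends to fire a few milliseconds after another, the cause may be a synapse between them, a shared input, or a chain through unrecorded cells. Telling these apart is the main obstacle to reading connectivity from spike trains (Brinkman et al. 2018; Das and Fiete 2020).

Zhao et al. (2012) proposed an $L_1$-regularized logistic regression (the $L_1L$ method) for short-term interactions. They examined partial observation by simulating a network of 30 neurons and hiding either one connected piece or a random subset. The method tolerated both, although the random subset produced more false positives. Their theorem, like later guarantees for sparse network models (Hall et al. 2019; Linkerhägner et al. 2026), concerns complete observation. Their experiment raises a question that those results do not answer: can the way in which neurons go missing determine whether the synapses among the others are recoverable?

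Existing remedies for hidden neurons are mainly of three kinds. The first models the hidden input, through latent variables or weak-coupling and mean-field approximations (Kulkarni and Paninski 2007; Nykamp 2007; Dunn and Battistin 2017). The second uses the fact that a direct effect is sharper in time than an indirect one (De Santis et al. 2022; Saccomano et al. 2024; Mossel and Sridhar 2026; Wakhloo and Mizera 2026). This needs a time resolution at which the two differ, and in a binned model with several lags they can be exactly alike. The third changes the recorded set during the experiment until all neurons have been seen (Soudry et al. 2015; Mishchenko 2016), which an implanted array cannot do.

Here we keep the recorded set fixed and use only the randomness with which it was chosen. When neurons fire sparsely, each one contributes little to the activity seen over many short windows. Hiding a random set of neurons permanently then acts much like deleting spikes at random, and random deletion can be inverted. We work with weights of order one and with of order one input spike per bin. In this regime the response is nonlinear, and the effect of common input is of the same order as a synapse.

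Our contributions are as follows, under the assumptions of Section 2.1. First, we recover all weights between recorded neurons, to any fixed accuracy, when the recorded fraction is of order $gp\log N$. For single neurons ($g=1$) with $K\asymp1/p$ inputs each, it therefore suffices to record about $\log N$ of a neuron's $K$ inputs. Second, this threshold is sharp up to a constant for large networks with at least two lags, and it quantifies the difference between missing neurons and missing pieces. Third, at any fixed recorded fraction the recording time has the same order as with complete observation. Fourth, the time needed at small $\rho$ cannot be bounded by one power of $1/\rho$ for all accuracies, when unobserved stimuli are allowed. To our knowledge, no earlier result recovers individual synapses of an arbitrarily wired nonlinear network from the sampling design in this way.

Several ingredients are borrowed. Treating observed confounders as a random sample of all confounders is the idea behind the sensitivity analyses of Altonji et al. (2005) and Loh and Vansteelandt (2021). Wilting and Priesemann (2018) and Liu (2020) estimate global parameters of subsampled networks. Our weights are those of Horvitz and Thompson (1952) and Good and Toulmin (1956), and the need to truncate them is familiar from Orlitsky et al. (2016). The optimization is that of Frank and Wolfe (1956), analyzed as in Jaggi (2013). Defining a global object implicitly from fresh samples in rounds comes from property testing (Goldreich et al. 1998). The passage from prediction error to parameter error is in the spirit of Klivans and Meka (2017).

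Section 2 describes the model, the estimator and the main theorem. Section 3 gives the lower bounds, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Methods

### 2.1 A logistic network with a rate ceiling

Fix integers $P\ge Q\ge1$ and real numbers $B,\kappa\ge1$. Let $0<p\le1/2$ and $K=\lceil\kappa/p\rceil$, so that $1\le Kp\le2\kappa$. There are $N\ge2$ neurons, and $X_j(t)\in\{0,1\}$ indicates a spike of neuron $j$ in bin $t=1,\dots,T$. The initial history is arbitrary.

Let $\mathcal F_{t-1}$ contain all spikes before bin $t$ and any external stimuli acting up to that bin. Given $\mathcal F_{t-1}$, the neurons fire independently, with

$$
\Pr(X_j(t)=1\mid\mathcal F_{t-1})=p\,\phi(u_j(t)),\qquad \phi(u)=\min\Big\{1,\frac{e^u}{1+pe^u}\Big\},\tag{1}
$$

$$
u_j(t)=b_j+h_j(t)+\sum_{i\ne j}\sum_{q=1}^Q\beta_{jiq}X_i(t-q)+I_j(t).\tag{2}
$$

Below the ceiling $p$, the log odds of a spike are $\log p+u_j(t)$. This is the model of Zhao et al. (2012) with a maximum firing rate added. We assume the following for every $j$.

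- **(A1)** $b_j\in[-3B,-B-1]$ and $|\beta_{jiq}|\le B$. At most $K$ neurons $i$, the *parents* of $j$, have some $\beta_{jiq}\neq0$.
- **(A2)** The spike-history term $h_j(t)\in[-\infty,\infty)$ is $\mathcal F_{t-1}$-measurable, and is zero if $j$ was silent in the preceding $P$ bins.
- **(A3)** The unobserved external input $I_j(t)$ is $\mathcal F_{t-1}$-measurable, and $|I_j(t)|\le B$.

We call neuron $c$ *undriven* if $I_c\equiv0$. Its parents may still be driven. The range of $b_j$ ensures that a single input spike does not bring an undriven neuron to the ceiling, although several may. There is no restriction on loops, out-degrees or the signs of the weights. The function $\phi$ is nondecreasing and 1-Lipschitz, and its slope on $[-5B,0]$ is at least $e^{-5B}/4$.

The neurons are partitioned into fixed *pieces* of at most $g$ neurons, for example the cells near one possible electrode site. Each piece is recorded with probability $\rho$, independently of the other pieces and of the network's activity. The estimator knows $\rho$, $p$, the constants $P,Q,B,\kappa$, and which recorded neurons share a piece.

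### 2.2 Undoing the sampling

We use $2n$ consecutive disjoint windows of $2P+1$ bins, where $n=\lfloor T/(4P+2)\rfloor$. In a window ending at $t$, write $x_{jq}=X_j(t-q)$ for lags $0\le q\le2P$. Let $\hat\mu[f]$ be the average of $f(x)$ over the first $n$ windows, and $\hat\mu'[f]$ its average over the others.

The estimator uses $J$ independent *samples*, each containing every piece independently with probability $\sigma=\rho/J$. They can be drawn inside the recorded set. Let $\rho_0=1-(1-\sigma)^J\le\rho$. With probability $\rho_0/\rho$, give a recorded piece a membership vector of $J$ independent Bernoulli($\sigma$) entries, conditioned to be nonzero. Give all other pieces the zero vector. The resulting memberships are independent Bernoulli($\sigma$) variables.

Let $U$ be a set of neurons. Let $\mathcal A(x)$ be the set of pieces containing a neuron of $U$ that spikes at some lag in $1,\dots,Q$. For $A\subseteq\mathcal A(x)$, obtain $x^A$ from $x$ by erasing the spikes at these lags of all neurons of $U$ whose pieces are not in $A$. For a sample $S$ and a truncation level $d$, put $m=|\mathcal A(x)\cap S|$ and

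$$
H_{S,U}f(x)=\mathbf 1\{m\le d\}\sum_{A\subseteq\mathcal A(x)\cap S}\sigma^{-|A|}(1-1/\sigma)^{m-|A|}f(x^A).\tag{3}
$$

Without the truncation, the mean of (3) over $S$ is exactly $f(x)$. Yet at lags $1,\dots,Q$, (3) uses only those neurons of $U$ that are in the sample.

If $f$ indicates that $U$ is silent at lags $1,\dots,Q$, only $A=\emptyset$ contributes, and (3) becomes

$$
\omega_{S,U}(x)=\mathbf 1\{m\le d\}\,(1-1/\sigma)^m.\tag{4}
$$

Weighting windows by (4) imitates restricting attention to windows in which all of $U$, recorded or not, is silent.

### 2.3 The estimator

Fix a target neuron $c$. Let $\chi$ indicate that $c$ is silent at lags $1,\dots,P$, and put

$$
y=x_{c0}/p,\qquad z_{iq}=x_{iq}/p,\qquad u_\theta=\theta_0+\sum_{j\ne c}\sum_{q=1}^Q\theta_{jq}x_{jq}.
$$

The tuning constants are $d$, a number of rounds $R$, and thresholds $\tau_1,\dots,\tau_Q$. We take $J=2QR+1$. We define the procedure for all neurons other than $c$, including the hidden ones, and then check that its recorded part can be computed.

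**Selection.** For $q=1,\dots,Q$ in turn we construct a set $U_q$ of candidate parents at lag $q$. At stage $q$, coordinate $(j,l)$ is *allowed* if $l\ge q$, or if $l<q$ and $j\in U_l$. Start from $\theta=0$ and perform these steps for $r=0,\dots,R-1$.

1. Let $U$ be the set of neurons with a nonzero coordinate in $\theta$. With a fresh sample $S$, compute
$$
\hat G_0=\hat\mu[\chi(H_{S,U}\phi(u_\theta)-y)],\qquad
\hat G_{il}=\hat\mu[\chi z_{il}(H_{S,U\setminus\{i\}}\phi(u_\theta)-y)].\tag{5}
$$
2. Rank the neurons by decreasing score $\sum_{l:\,(i,l)\text{ allowed}}|\hat G_{il}|$, breaking ties by label. With another fresh sample, let $V$ consist of the neurons preceded in the ranking by fewer than $2\sigma K$ sampled neurons.
3. Put $v_{il}=-B\,\mathrm{sign}(\hat G_{il})$ if $i\in V$ and $(i,l)$ is allowed, and $v_{il}=0$ otherwise. Put $v_0=-3B\,\mathbf 1\{\hat G_0>0\}$. Replace $\theta$ by $(1-\gamma_r)\theta+\gamma_rv$, where $\gamma_r=2/(r+2)$.

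At the end of the stage, set $U_q=\{j:|\theta_{jq}|>\tau_q\}$.

**Estimation.** Let $U=U_1\cup\dots\cup U_Q$, and let $S$ be the last sample. Let $\chi_{iq}$ indicate that $i$ is silent at the lags in $\{1,\dots,Q\}\setminus\{q\}$. Compute

$$
\hat r_{iq}=\frac{\hat\mu'[y\,z_{iq}\,\chi\,\chi_{iq}\,\omega_{S,U\setminus\{i\}}]}{\hat\mu'[z_{iq}\,\chi\,\chi_{iq}\,\omega_{S,U\setminus\{i\}}]},
\qquad
\hat r_0=\frac{\hat\mu'[y\,\chi\,\omega_{S,U}]}{\hat\mu'[\chi\,\omega_{S,U}]}.\tag{6}
$$

Clip both ratios to $[\phi(-4B),\phi(-1)]$, using any value in this interval if a denominator vanishes. The estimate is

$$
\hat\beta_{ciq}=\phi^{-1}(\hat r_{iq})-\phi^{-1}(\hat r_0).
$$

Thus the final step is a cross-correlogram with the signed weights (4).

Suppose $c$ and $i$ are recorded. Then (5) involves only the spikes and current coefficients of $c$, $i$ and the sampled neurons. Whether $i\in V$ depends only on its own score and on those of sampled neurons. By induction, all recorded coordinates of $\theta$, and the recorded members of each $U_q$, can be computed, and so can (6). Since (3) has at most $2^d$ terms, the running time is polynomial in $T$ and the number of recorded neurons.

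### 2.4 Recovery of the interactions

**Theorem 1** *Fix $P,Q,B,\kappa$ and $\varepsilon\in(0,1)$. There are tuning constants $d,R,\tau_1,\dots,\tau_Q$ and a constant $C$, depending only on these five quantities, with the following property. Let $\alpha\in(0,1)$, and suppose that*

$$
\rho\ge C\,g\,p\log(N/\alpha),\qquad T\ge C\rho^{-2d}p^{-2}\log(N/\alpha).\tag{7}
$$

*Then, for every network satisfying (1), (2) and (A1)–(A3), with probability at least $1-\alpha$,*

$$
|\hat\beta_{ciq}-\beta_{ciq}|\le\varepsilon
$$

*simultaneously for all recorded undriven $c$, all recorded $i\ne c$ and all $q\le Q$.*

The probability is over the spikes and the sampling. In particular, $\hat\beta_{ciq}\pm\varepsilon$ are simultaneous confidence intervals. If every nonzero weight exceeds $2\varepsilon$ in magnitude, thresholding at $\varepsilon$ recovers the signs and lags of all these interactions with no errors.

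We outline the proof. The selection step is an approximate Frank–Wolfe algorithm for a convex, $L_1$-constrained regression of $c$ on the *entire* network. The number of rounds it needs does not depend on $N$ or $K$. Its hidden coordinates are never computed, but they are well defined, and each fresh sample is independent of them. Hence (3) supplies accurate gradients. The randomness of individual spikes then turns a small prediction error into a small error in the coefficients, one lag at a time. The resulting set $U$ contains nearly all of the input weight of $c$. When $U$ is silent apart from one spike of $i$, the firing probability of $c$ reveals $\beta_{ciq}$.

## 3 Limits of partial observation

### 3.1 Common input that imitates a synapse

Suppose $Q\ge2$. Consider a module made of neurons $i$ and $c$ and $K_0=\lfloor1/p\rfloor$ sources. All have intercept $-2B$, and none has spike-history effects or external input. Each source projects with weight $-1$ to $i$ at lag 1 and to $c$ at lag 2. There are no other connections.

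As $p\to0$, the number of sources firing in a bin tends to a Poisson variable $W$ with mean $e^{-2B}$, and $\phi(u)\to e^u$ for $u\le0$. The log odds ratio between $X_i(t-1)$ and $X_c(t)$ therefore tends to

$$
\beta_0=\log\frac{E\,e^{-2W}}{(E\,e^{-W})^2}=e^{-2B}(1-e^{-1})^2.\tag{8}
$$

Now record each source with a fixed probability $\rho<1$ and condition on the whole recorded past. The same calculation applies to the hidden sources, and gives the limit $(1-\rho)\beta_0$. The false interaction is thus present in the conditional law that an ordinary regression estimates. Random sampling helps only when combined with a correction such as (3).

### 3.2 Recorded fraction and recording time

**Theorem 2** *Suppose $Q\ge2$. There are $p_0>0$ and $C$, depending only on $B$, such that the following hold for $p\le p_0$. All the networks used have $h_j\equiv I_j\equiv0$.*

*(a) Fix a recorded set that contains at least two neurons and omits at least $1/p$. There are two networks that give the recorded spike trains the same law, but in which a weight between recorded neurons differs by more than $2\beta_0/3$.*

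*(b) Let all pieces have size $g$, let $\rho\le1/2$, and let $N\ge(g/(p\rho))^8$. Suppose that either*

$$
\rho\le\tfrac16\,gp\log N\quad\text{(with any }T\le\infty\text{)},\qquad\text{or}\qquad T\le p^{-2}\log N/C.
$$

*Then every estimator has a network on which the probability of estimating all weights between recorded neurons to within $\beta_0/3$ is at most $\exp(-\sqrt N/32)$.*

In the range of part (b), and at fixed accuracy $\varepsilon\le\beta_0/3$, Theorems 1 and 2 place the threshold for recovery at

$$
\rho\asymp gp\log N.
$$

For fixed $\rho$, they place the recording time at $T\asymp p^{-2}\log N$. The proof of the time bound applies equally when every neuron is recorded.

Part (a) shows that the randomization is essential. A prescribed set can omit a vanishing fraction of the network and still fail in the worst case, while a random set can contain a vanishing fraction and succeed. The threshold also grows in proportion to the size of the missing pieces. This ordering is the reverse of that seen by Zhao et al. (2012), whose experiment used an uncorrected regression on one small network.

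### 3.3 The cost of a small sample

**Theorem 3** *Let $g=1$ and $k\ge1$. There are $\varepsilon_k,p_k,C_k>0$, depending only on $k$ and $B$, such that the following holds for $p\le p_k$ and $N\ge K+2$. There are two networks satisfying (A1)–(A3), with $c$ undriven, in which $\beta_{ci1}$ equals $0$ and $-3\varepsilon_k$ respectively. Conditional on $i$ and $c$ being recorded, the total variation distance between the laws of the data is at most $C_kTp\rho^{k+1}$.*

It follows that no estimator satisfies Theorem 1 with one exponent $d$ for all $\varepsilon$. To see this, take $k=2d+2$, $\varepsilon=\varepsilon_k$, $\rho=\sqrt p$, $N=K+2$, $\alpha=\rho^2/4$, and the smallest $T$ permitted by (7). As $p\to0$, the first condition in (7) holds and the distance in Theorem 3 tends to zero. But given that $i$ and $c$ are recorded, the estimator would distinguish the networks with error at most $1/4$ under each. That forces the distance to be at least $1/2$.

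## 4 Discussion

In a sparsely firing logistic network, the weights among recorded neurons can be recovered without ever seeing most of their inputs. No difference in time scale between direct and indirect effects is needed. What is needed is a random choice of the recorded cells, with a known probability, in pieces small enough that each neuron's inputs are spread over many of them.

The result has limits. Our constants are at least exponential in a power of $1/\varepsilon$, and they grow rapidly with $\kappa$, $B$ and $Q$. The theorems identify the scaling and do not give usable recording times; we have not run simulations. The ceiling on the firing rate is used throughout the proof, and the link function is assumed known. Inputs from outside the sampled population are allowed for every neuron except the one whose incoming weights are being estimated. Finally, real electrodes do not sample with exactly known probabilities.

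Two mathematical questions remain open. One is the best exponent of $1/\rho$ for a given accuracy. The other is the case $Kp\to\infty$, in which many input spikes arrive in every bin.

## Appendix

Below, $C$ denotes constants depending only on $P,Q,B,\kappa$, unless stated otherwise. We use two standard inequalities.

- If a martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $v$, then its final value exceeds $x$ in magnitude with probability at most $2\exp\{-x^2/(2v+2bx/3)\}$ (Freedman 1975).
- Let $Y$ be a sum of independent variables in $[0,b]$. If $EY\le m$, then $\Pr(Y\ge2m)\le e^{-m/(3b)}$. If $EY=m$, then $\Pr(Y\le m/2)\le e^{-m/(8b)}$. These are the Chernoff bounds.

For each window, let $\nu$ be its conditional law given the history just before it begins. Let $\mu$ and $\mu'$ be the averages of these laws over the first and second groups of windows. They are random measures, independent of the samples. Fix an undriven neuron $c$, with parent set $\Gamma$. Let $\theta^*=(b_c,(\beta_{cjq})_{j,q})$ and $u_*=u_{\theta^*}$.

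**Lemma 1** *Each $\nu$, and hence $\mu$ and $\mu'$, has these properties.*

*(a) Any $k$ distinct entries $x_{jq}$ all equal one with probability at most $p^k$.*

*(b) Let $Z$ be a set of at most $\Lambda/p$ neurons. There is a constant $C_\Lambda$, depending also on $\Lambda$, such that $Z$ is silent at lags $1,\dots,2P$ with probability at least $1/C_\Lambda$. For any $i$ and $1\le q\le Q$, the probability that $x_{iq}=1$ is the only spike of $Z\cup\{i\}$ at those lags is at least $p/C_\Lambda$.*

*(c) If $f$ depends only on positive lags, then $\nu[\chi yf]=\nu[\chi\phi(u_*)f]$.*

*Proof* Reveal the bins in time order. Each required spike has conditional probability at most $p$, which proves (a). Each required silence has conditional probability at least $1-p\ge e^{-2p}$, which proves the first claim in (b).

For the second claim, enlarge $Z$ by the parents of $i$. If this set and $i$ are silent at lags $q+1,\dots,2P$, then at lag $q$ we have $u_i=b_i+I_i\ge-4B$. Thus $i$ fires with conditional probability at least $p\phi(-4B)\ge pe^{-4B}/2$. Multiply by the probabilities of the remaining silences.

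Part (c) follows from (1), because $h_c=I_c=0$ when $\chi=1$. ∎

**Lemma 2** *For $\Lambda\ge1$ and $\delta\in(0,1)$ there are $d$ and $C'$, depending only on $\Lambda,\delta,Q$, with the following property. Let $\mu$ be a fixed law satisfying Lemma 1(a). Let $w$ be one of $1,y,z_{iq},yz_{iq}$, let $|f|\le1$, and let $U$ be a fixed set with $Qp|U|\le\Lambda$ that excludes the neurons appearing in $w$. If $\sigma\ge C'gp$, then*

$$
\Pr\nolimits_S\big(|\mu[wH_{S,U}f]-\mu[wf]|>\delta\big)\le3\exp\{-\sigma/(C'gp)\}.
$$

*Proof* For a piece $s$, put $a_s=Qp|U\cap s|$. Then $\sum_sa_s\le\Lambda$ and $a_s\le Qgp$. For any set $A$ of pieces, a union bound over one neuron and one lag in each piece gives

$$
\mu[w\mathbf 1\{A\subseteq\mathcal A\}]\le\prod_{s\in A}a_s.\tag{9}
$$

Write $F(S)=\mu[wH_{S,U}f]$. The sum in (3) has magnitude at most $(2/\sigma)^m$.

*Bias.* With $\xi_s=\mathbf 1\{s\in S\}/\sigma$, the untruncated sum in (3) equals

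$$
\sum_{A\subseteq\mathcal A}f(x^A)\prod_{s\in A}\xi_s\prod_{s\in\mathcal A\setminus A}(1-\xi_s).
$$

The $\xi_s$ are independent with mean one. Only $A=\mathcal A$ survives averaging, and it gives $f(x)$. Since $\Pr_S(m=k)\le\binom{|\mathcal A|}{k}\sigma^k$, truncation changes the mean by at most $\sum_{k>d}\binom{|\mathcal A|}{k}2^k$. By (9),

$$
|EF-\mu[wf]|\le\sum_{k>d}(2\Lambda)^k/k!.
$$

Choose $d$ so that this is at most $\delta/3$.

*Fluctuation.* Put $a(S)=\sum_{s\in S}a_s$. From $(2/\sigma)^m\le\sum_{A\subseteq\mathcal A\cap S}(2/\sigma)^{|A|}$ and (9),

$$
|F(S)|\le\prod_{s\in S}(1+2a_s/\sigma)\le e^{2a(S)/\sigma}.\tag{10}
$$

Adding a piece $s\notin S$ changes (3) only when $s\in\mathcal A$, and then by at most $(3/\sigma)(2/\sigma)^m$. The same expansion gives

$$
|F(S\cup\{s\})-F(S)|\le(3a_s/\sigma)\,e^{2a(S)/\sigma}.
$$

The family $\mathcal G=\{S:a(S)\le2\sigma\Lambda\}$ is closed under taking subsets. Passing through $S\cap S'$, we find on $\mathcal G$ that

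$$
|F(S)|\le e^{4\Lambda},\qquad |F(S)-F(S')|\le\sum_{s\in S\triangle S'}D_s,\qquad D_s=3e^{4\Lambda}a_s/\sigma.
$$

Extend $F$ from $\mathcal G$ to a function $\tilde F$ on all samples with the same two bounds. To do so, take $\min_{S'\in\mathcal G}\{F(S')+\sum_{s\in S\triangle S'}D_s\}$ and clip it to $[-e^{4\Lambda},e^{4\Lambda}]$.

Reveal the pieces one at a time. The Doob martingale of $\tilde F$ has increments at most $D_s$ and conditional variances at most $\sigma D_s^2$. Both $\max_sD_s$ and $\sum_s\sigma D_s^2$ are at most a constant times $gp/\sigma$. By Freedman's inequality, $|\tilde F-E\tilde F|\le\delta/3$ except with probability $2\exp\{-\sigma/(C'gp)\}$.

The Chernoff bound gives $\Pr(S\notin\mathcal G)\le\exp\{-\sigma\Lambda/(3Qgp)\}$. For $C'\ge Q$ we have $a_s\le\sigma$, so (10) yields

$$
EF^2\le\prod_s(1+4a_s+4a_s^2/\sigma)\le e^{8\Lambda}.
$$

Therefore $|EF-E\tilde F|\le2e^{4\Lambda}\Pr(S\notin\mathcal G)^{1/2}$, which is at most $\delta/3$ for large $C'$. Since $F=\tilde F$ on $\mathcal G$, the lemma follows. ∎

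**Lemma 3** *Let $w$ be a product of $k\le2$ distinct entries of the window, divided by $p^k$. If $f$ is fixed, $|f|\le D$, and $D\ge1\ge\delta>0$, then*

$$
\Pr(|\hat\mu[wf]-\mu[wf]|>\delta)\le2\exp\{-n\delta^2p^k/(4D^2)\}.
$$

*The same holds for $\hat\mu'$ and $\mu'$, conditionally on the history through the first $n$ windows.*

*Proof* The centered window values are martingale differences bounded by $2D/p^k$. By Lemma 1(a), their conditional variances are at most $D^2/p^k$. Apply Freedman's inequality. ∎

Let $\Theta$ be the convex set given by

$$
\theta_0\in[-3B,0],\qquad|\theta_{jq}|\le B,\qquad\sum_j\max_q|\theta_{jq}|\le8BK.
$$

With $\Phi'=\phi$, define the convex loss $L(\theta)=\mu[\chi(\Phi(u_\theta)-yu_\theta)]$. By Lemma 1(c),

$$
L(\theta)-L(\theta^*)=\mu[\chi\mathcal D(u_\theta,u_*)],\qquad \mathcal D(u,v)=\int_v^u(\phi(s)-\phi(v))\,ds.
$$

Since $\phi$ is nondecreasing, 1-Lipschitz and takes values in $[0,1]$,

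$$
\tfrac12(\phi(u)-\phi(v))^2\le\mathcal D(u,v)\le|u-v|.\tag{11}
$$

**Lemma 4** *Let $\theta\in\Theta$, and suppose its coordinates at lags less than $q$ are supported on a set $Z$ of at most $2QK$ neurons. Then*

$$
p\sum_j(\theta_{jq}-\theta^*_{jq})^2\le C\,(L(\theta)-L(\theta^*)).
$$

*Proof* It suffices to bound $\nu[\chi\mathcal D(u_\theta,u_*)]$ from below for each $\nu$. Put $\Delta_j=\theta_{jq}-\theta^*_{jq}$ and $\psi(s)=\min(1,s^2)$. By (11) and the bound on the slope of $\phi$,

$$
\mathcal D(u,v)\ge\psi(u-v)/C\qquad\text{for }v\in[-4B,-1],\ u\in\mathbb R.
$$

Let $E_-$ be the event that $\Gamma\cup\{c\}$ is silent at lags $q+1,\dots,2P$. Condition on a history before lag $q$ for which $E_-$ holds. The entries $x_{jq}$ are then independent, with probabilities $\pi_j\le p$.

Let $E_+$ be the event that $\Gamma\cup Z\cup\{c\}$ is silent at lags $1,\dots,q-1$. Whatever happens at lag $q$, it has conditional probability at least $1/C$. On $E_+\cap\{x_{cq}=0\}$ we have $\chi=1$ and

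$$
u_*=b_c+\sum_{j\in\Gamma}\theta^*_{jq}x_{jq},\qquad u_\theta-u_*=Y+\sum_{j\in\Gamma}\Delta_jx_{jq},\qquad Y=a+\sum_{j\notin\Gamma\cup\{c\}}\Delta_jx_{jq}.
$$

Here $a$ is fixed by the conditioning, so $Y$ is independent of the lag-$q$ spikes of $\Gamma\cup\{c\}$.

No neuron of $\Gamma\cup\{c\}$ fires at lag $q$ with probability at least $1/C$. Parent $j$ alone fires with probability at least $\pi_j/C$. In all these cases $u_*\in[-4B,-1]$. The conditional mean of $\chi\mathcal D$ is therefore at least $\Xi/C$, where

$$
\Xi=E\psi(Y)+\sum_{j\in\Gamma}\pi_jE\psi(Y+\Delta_j).
$$

For the parents, $\Delta_j^2\le4B^2\psi(\Delta_j)\le8B^2\{\psi(Y)+\psi(Y+\Delta_j)\}$ and $\sum_{j\in\Gamma}\pi_j\le2\kappa$. Hence $\sum_{j\in\Gamma}\pi_j\Delta_j^2\le C\Xi$.

For the other neurons, put $s=\sum_{j\notin\Gamma\cup\{c\}}\pi_j\Delta_j^2$. Since $\theta\in\Theta$, we have $s\le16\kappa B^2$ and $|\Delta_j|\le B$ in this sum. Using $1-\cos t\ge t^2/3$ for $|t|\le1$,

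$$
|Ee^{\mathrm iY/B}|^2=\prod_{j\notin\Gamma\cup\{c\}}\big\{1-2\pi_j(1-\pi_j)(1-\cos(\Delta_j/B))\big\}\le e^{-s/(3B^2)}.
$$

Also $1-\cos(Y/B)\le2\psi(Y)$. Thus $2E\psi(Y)\ge1-e^{-s/(6B^2)}\ge s/C$.

Combining the two cases and removing the conditioning gives

$$
C\,\nu[\chi\mathcal D]\ge\sum_j\Delta_j^2\,\nu[\mathbf 1_{E_-}\pi_j].
$$

Finally, $\nu[\mathbf 1_{E_-}\pi_j]=\nu(E_-\cap\{x_{jq}=1\})\ge p/C$ by Lemma 1(b). ∎

*Proof of Theorem 1* We analyze the procedure for all undriven $c$ and all $i\neq c$ in the network. We therefore never condition on which neurons are recorded.

Put $\delta=1/R$ and $\Lambda=16\kappa Q(R+Q)$, and take $d$ from Lemma 2. The constants $R$ and $\tau_q$ are chosen below. Constants written $C'$ may depend on them, while constants written $C$ do not.

*Step 1: the ranking and the gradients.* Condition on the network's history and on all samples used before step 2 of some round. The ranking is then fixed. By the Chernoff bounds, except with probability $2e^{-\sigma K/(3g)}$, the first $K$ neurons include fewer than $2\sigma K$ sampled ones, and the first $8K$ include at least $2\sigma K$ if there are that many neurons. Hence

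$$
V\text{ contains the first }\min(K,N-1)\text{ neurons},\qquad |V|\le8K.\tag{12}
$$

As long as (12) has held, $\theta$ lies in $\Theta$ and is supported on at most $8KR$ neurons. It also belongs to a deterministic family of at most $(R+1)\{2(3^QN)^{8K}\}^R$ vectors, because it is determined by the earlier vectors $v$ of its stage.

Define $G_0=\mu[\chi(\phi(u_\theta)-y)]$ and $G_{il}=\mu[\chi z_{il}(\phi(u_\theta)-y)]$. We compare these with (5) in two steps.

First condition on all the samples. Apply Lemma 3 to the terms of (5) containing $H$, with $k\le1$ and $D=(2/\sigma)^d$, and take a union bound over the whole deterministic family. Its logarithmic size is at most $C'K\log N$. The terms containing $y$ have $k\le2$ and $D=1$, and do not depend on $\theta$. Since $K\le2\kappa/p$, all these averages are within $\delta$ of their $\mu$-values, except with probability $\alpha/4$, provided that

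$$
n\ge C'\sigma^{-2d}p^{-2}\log(N/\alpha).
$$

Next condition on the network's history and the earlier samples. Then $\mu$ and the current $\theta$ are fixed, and the sample in (5) is fresh. Apply Lemma 2 with $f=\chi\phi(u_\theta)$, noting that erasing spikes of $U$ does not change $\chi$. There are at most $C'N^2$ such applications, and at most $C'N$ instances of (12). If $\sigma\ge C'gp\log(N/\alpha)$, their failure probabilities sum to at most $\alpha/4$.

Thus, under (7) and except with probability $\alpha/2$, every round for every target satisfies (12) and

$$
|\hat G_0-G_0|\le3\delta,\qquad\max_{i,l}|\hat G_{il}-G_{il}|\le3\delta.\tag{13}
$$

We work on this event in Steps 2 and 3.

*Step 2: convergence within a stage.* Let $\theta^\circ$ be $\theta^*$ with its disallowed coordinates set to zero. Write $\langle G,\theta\rangle=G_0\theta_0+p\sum_{i,l}G_{il}\theta_{il}$. With this pairing, $G$ is the gradient of $L$.

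The vector $\theta^\circ$ involves at most $K$ neurons and has weights bounded by $B$. So (12) and the definition of $v$ imply $\langle\hat G,v\rangle\le\langle\hat G,\theta^\circ\rangle$. On $\Theta$ we have $|\theta_0|+p\sum|\theta_{il}|\le C$, and (13) gives

$$
\langle G,v\rangle\le\langle G,\theta^\circ\rangle+C\delta.
$$

By Lemma 1(a), for $\Delta=v-\theta$,

$$
\mu[u_\Delta^2]\le2\Delta_0^2+2p\sum\Delta_{il}^2+2p^2\Big(\sum|\Delta_{il}|\Big)^2\le C.
$$

Let $e_r$ be the value of $L(\theta)-L(\theta^\circ)$ after $r$ rounds. Convexity and the Lipschitz bound on $\phi$ now give

$$
e_{r+1}\le(1-\gamma_r)e_r+C\gamma_r\delta+C\gamma_r^2.
$$

Since $\gamma_0=1$, induction yields $e_r\le C\delta+4C/(r+2)$ for $r\ge1$. Hence $e_R\le C/R$.

*Step 3: the selected sets.* Put $M_l=p\sum_{j\notin U_l}|\theta^*_{jl}|$. We show by induction on $q$ that

$$
|U_q|\le2K,\qquad M_q\le4\kappa\tau_q.\tag{14}
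$$

At stage $q$, (11) and Lemma 1(a) give $L(\theta^\circ)-L(\theta^*)\le\sum_{l<q}M_l$. The induction hypothesis allows us to apply Lemma 4 to the final $\theta$, with $Z=\bigcup_{l<q}U_l$. We obtain

$$
p\sum_j(\theta_{jq}-\theta^*_{jq})^2\le C_1\Big(\frac1R+\sum_{l<q}M_l\Big),\tag{15}
$$

where $C_1\ge1$ depends only on $P,Q,B,\kappa$.

Given $\tau_Q\in(0,1)$, choose

$$
\tau_{q-1}=\tau_q^2/(8\kappa QC_1),\qquad R=\lceil2C_1/\tau_1^2\rceil.
$$

The right side of (15) is then at most $\tau_q^2$. At most $1/p\le K$ non-parents can therefore have $|\theta_{jq}|>\tau_q$, which gives $|U_q|\le2K$. By the Cauchy–Schwarz inequality,

$$
M_q\le pK\tau_q+p\sum_{j\in\Gamma}|\theta_{jq}-\theta_{jq}^*|\le(pK+\sqrt{pK})\,\tau_q\le4\kappa\tau_q.
$$

This proves (14).

*Step 4: the final ratios.* The set $U=\bigcup_qU_q$ has at most $2QK$ neurons. Let $f$ be $\chi\chi_{iq}$ times the indicator that $U\setminus\{i\}$ is silent at lags $1,\dots,Q$. Then $H_{S,U\setminus\{i\}}f=\chi\chi_{iq}\,\omega_{S,U\setminus\{i\}}$.

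The set $U$ is determined by the first $n$ windows and the earlier samples. Apply Lemma 3 conditionally on the history through those windows and on all samples. Apply Lemma 2 conditionally on the full history and on all samples but the last. By (7) and a union bound over $c,i,q$, except with further probability $\alpha/2$, the numerator and denominator of $\hat r_{iq}$ are within $2\delta$ of $\mu'[yz_{iq}f]$ and $\mu'[z_{iq}f]$. The corresponding statement for $\hat r_0$ holds on the same event.

Lemma 1(b) gives $\mu'[z_{iq}f]\ge1/C$. Where $z_{iq}f\ne0$,

$$
u_*=b_c+\beta_{ciq}+\sum_{j\notin U\cup\{i\}}\sum_l\theta^*_{jl}x_{jl}.
$$

By parts (a) and (c) of Lemma 1, and by (14),

$$
\big|\mu'[yz_{iq}f]-\phi(b_c+\beta_{ciq})\,\mu'[z_{iq}f]\big|\le\sum_lM_l\le4\kappa Q\tau_Q.
$$

Since $\delta\le\tau_Q$, it follows for small $\tau_Q$ that $|\hat r_{iq}-\phi(b_c+\beta_{ciq})|\le C\tau_Q$. The same argument without neuron $i$ gives $|\hat r_0-\phi(b_c)|\le C\tau_Q$.

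Both limits lie in the clipping interval, on which $\phi^{-1}$ is $C$-Lipschitz. Hence $|\hat\beta_{ciq}-\beta_{ciq}|\le C\tau_Q$. This constant does not depend on the tuning constants, so taking $\tau_Q$ to be a small enough multiple of $\varepsilon$ completes the proof. ∎

*Proof of Theorem 2* Call the stationary module of Section 3.1 type 0. Let $W$ be its binomial number of source spikes in a bin, and put

$$
a_1=E\phi(-2B-W),\qquad a_2=E\phi(-2B-W)^2.
$$

The pairs $(X_i(t-1),X_c(t))$ are independent and identically distributed over $t$. Each entry has mean $pa_1$, and their product has mean $p^2a_2$.

In the stationary module of type 1, the sources are disconnected, and the only connection is from $i$ to $c$ at lag 1. Choose its parameters by

$$
\phi(b_i)=a_1,\qquad\phi(b_c)=\frac{a_1-pa_2}{1-pa_1},\qquad\phi(b_c+\beta_{ci1})=\frac{a_2}{a_1}.
$$

The pairs are again independent over $t$ and have exactly the same law. As $p\to0$, both intercepts tend to $-2B-e^{-2B}(1-e^{-1})$, which is interior to the range in (A1), and $\beta_{ci1}\to\beta_0$. For small $p$ the module is thus admissible and has $\beta_{ci1}>2\beta_0/3$. Placing the sources among the omitted neurons and leaving all other neurons isolated proves (a).

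For (b), give each module $\lceil K_0/g\rceil$ pieces for its sources and one piece each for $i$ and $c$. This uses at most $4/p$ pieces, so the network holds $M\ge Np/(8g)$ disjoint modules. The assumption on $N$ gives $M\rho^2\ge N^{3/4}/8$. Choose the types of the modules independently and uniformly.

Call a module *ambiguous* if $i$ and $c$ are recorded and none of its sources is. Since $1-\rho\ge4^{-\rho}$ for $\rho\le1/2$, the first condition in (b) makes the probability of this event at least

$$
\rho^2\,4^{-\rho\{1+1/(gp)\}}\ge\tfrac12\rho^2N^{-1/4}.
$$

Given the data, the types of the ambiguous modules remain independent and uniform. An estimate accurate to $\beta_0/3$ must identify all of them. Its average success probability is therefore at most

$$
(1-\tfrac14\rho^2N^{-1/4})^M\le\exp(-\sqrt N/32).\tag{16}
$$

For the second condition, disconnect the sources in both types. Use intercepts $-2B$, a silent initial history, and $\beta_{ci1}\in\{0,-1\}$. The conditional laws of a bin differ only after a spike of $i$, and then have relative entropy at most $Cp$. The relative entropy between the two recordings is thus at most $CTp^2$.

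Any test between two equally likely laws with relative entropy $\mathcal K$ has error probability at least $e^{-\mathcal K}/4$ (Tsybakov 2009, Section 2.4). If $CTp^2\le\frac14\log N$, each module is therefore recorded and misclassified by the Bayes rule with probability at least $\frac14\rho^2N^{-1/4}$. The posterior is a product over modules, so (16) holds again.

In either case, some network attains a success probability no larger than the average. ∎

*Proof of Theorem 3* Use neurons $i$ and $c$ and $K_1=\lfloor1/p\rfloor-1$ relays. All have intercept $-2B$ and no spike-history effects, and all other neurons are isolated. Neuron $c$ is undriven. At lag 1 it receives weight $-1$ from each relay and weight $\gamma\le0$ from $i$. There are no other connections.

Put $a=e^{-2B}$. An unobserved stimulus $\zeta(t)$, independent over $t$, takes values in a set $\mathcal Z\subset[a,2a]$ of size $2k+2$. Given $\zeta(t)$, each relay fires with probability $p\zeta(t)$. The joint law of the stimulus and neuron $i$ is

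$$
\Pr(\zeta=z,X_i=0)=\frac{1-pa}{|\mathcal Z|},\qquad
\Pr(\zeta=z,X_i=1)=p\Big(\frac a{|\mathcal Z|}+\eta(z)\Big),
$$

where $\sum_z\eta(z)=0$. For small $p$ and $\eta$, these probabilities are produced by external inputs satisfying (A3). The first network has $\gamma=0$ and a perturbation $\eta$ to be chosen. The second has $\gamma=-3\varepsilon_k$ and $\eta=0$. Both are taken stationary.

The triples consisting of the relays at $t-1$, $X_i(t-1)$ and $X_c(t)$ are independent over $t$. Their laws in the two networks agree on $\{X_i=0\}$.

For a given set of $l$ relays, the probability that they all fire together with $i$ is

$$
p^{l+1}\sum_z\big(a/|\mathcal Z|+\eta(z)\big)z^l.
$$

Requiring $c$ to fire as well multiplies the summand by $p\Psi_l(z,\gamma)$, where

$$
\Psi_l(z,\gamma)=E\phi(-2B+\gamma-l-W),\qquad W\sim\mathrm{Binomial}(K_1-l,pz).
$$

These probabilities agree in the two networks for $0\le l\le k$ if

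$$
\sum_z\eta(z)z^l=0,\qquad
\sum_z\eta(z)z^l\Psi_l(z,0)=\frac a{|\mathcal Z|}\sum_zz^l\{\Psi_l(z,-3\varepsilon_k)-\Psi_l(z,0)\}.\tag{17}
$$

As $p\to0$, $\Psi_l(z,0)\to e^{-2B-l}\exp\{-(1-e^{-1})z\}$. The $2k+2$ functions $z^l$ and $z^l\exp\{-(1-e^{-1})z\}$, for $0\le l\le k$, are linearly independent on $[a,2a]$. We may thus choose $\mathcal Z$ so that the limiting matrix of (17) is invertible. The right side of (17) is $O(\varepsilon_k)$, because $\phi$ is Lipschitz. For small $p$, the system therefore has a solution $\eta=O(\varepsilon_k)$ with a constant independent of $p$. Fix $\varepsilon_k$ small enough that this solution is admissible.

Suppose $m$ relays are recorded. Inclusion–exclusion expresses the probabilities of their firing patterns, jointly with $X_i=1$ and with $X_i=X_c=1$, through the probabilities above. Terms of order at most $k$ agree. A term of order $l$ differs by at most $p^{l+1}$ and enters $2^l$ patterns. The total variation distance for one observed triple is consequently at most

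$$
3\sum_{l>k}\binom ml2^lp^{l+1}.
$$

Since $E\binom ml\le(\rho/p)^l/l!$, the average of this bound over the sampling is at most

$$
3p\sum_{l>k}(2\rho)^l/l!\le3e^2p\rho^{k+1}.
$$

The recording of these neurons is a function of $T+1$ independent triples, which proves the theorem. ∎
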